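# A short proof of a corrected error bound for heat kernel PageRank on sampled subgraphs

Claude

*Autonomous unpublished manuscript*

**Heat kernel PageRank can be estimated near a seed node by simulating random walks and abandoning those that leave a sampled subgraph. Lu, Wahlström and Nehorai stated an error bound for this estimator in terms of the conductance and the relative volume of the target cluster. In this paper, we show that their statement is false as printed, and we give a short proof of a corrected version. After a quarter of the error tolerance is subtracted from each entry, their two inequalities, success probability and running time all hold, provided that the subgraph contains the cluster and that a step from outside the cluster is unlikely to enter it. For the idealized walk used in their analysis, with equal or comparable mixing parameters, we derive the last condition from their hypothesis. For the simple random walk on an actual graph, we give sufficient conditions and show that some extra condition is unavoidable. The proof uses only Chebyshev's inequality and the union bound.**

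Local clustering asks for a well-separated group of nodes around a given seed, at a cost that does not grow with the network. Spielman and Teng¹ approached this problem through truncated random walks, and Andersen, Chung and Lang² through personalized PageRank. Chung³ introduced heat kernel PageRank, in which the length of the walk has a Poisson distribution. This vector can be approximated deterministically⁴, by sampling walks⁵, or by a mixture of the two⁶. The analysis of sampling by Chung and Simpson⁵ follows Borgs et al.⁷ in applying Chernoff bounds separately to large and small entries.

Several methods confine the computation to a subgraph. Chung and Simpson⁸ estimate the Dirichlet heat kernel PageRank with walks that are abandoned on leaving a given set, and Kloster and Li⁹ extract a subgraph before running a diffusion. Lu, Wahlström and Nehorai¹⁰ go further: their main theorem asserts that the surviving walks approximate the heat kernel PageRank of the whole graph on a small cluster. Their argument, the only one we know for this assertion, truncates the Poisson series, classifies walks by their number of excursions from the cluster, and applies Chernoff bounds in two cases.

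In this paper, we replace these steps by two one-line estimates. The first adds up the variances of all entries of the estimator. This is folklore in distribution learning¹¹, and Yang et al.¹² have used it for unrestricted walks, including heat kernel PageRank. The second bounds the probability of returning to the cluster by the expected number of steps that enter it, as Spielman and Teng¹ do for steps that leave a set. Our contribution is to show that these two estimates suffice, and to identify hypotheses under which the conclusion is true.

We do not prove the printed statement verbatim, because each of its two inequalities has counterexamples. The upper bound overlooks sampling noise, and we repair it by a constant shift. The lower bound rests on an idealized walk that forgets the edge by which it left a community. We prove it for that walk when the mixing parameters are comparable, and for the simple random walk under additional conditions. We also prove the second theorem of Ref. 10, on sweep cuts, with no change to its hypotheses.

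## Preliminaries

Let $G=(V,E)$ be a finite undirected simple graph without isolated nodes, and let $d_v$ be the degree of $v$. For $C\subset V$, write $\mathrm{vol}(C)=\sum_{v\in C}d_v$, and let $\partial(C)$ be the set of edges with exactly one end in $C$. The *conductance* of $C$ is

$$\Phi(C)=\frac{|\partial(C)|}{\min(\mathrm{vol}(C),\mathrm{vol}(V\setminus C))}. \tag{1}$$

Let $P$ be a transition matrix on $V$, and put $P(u,C)=\sum_{v\in C}P(u,v)$. The *simple walk* has $P(u,v)=1/d_u$ for each neighbor $v$ of $u$. Let $X_0=s,X_1,\dots$ be the Markov chain with matrix $P$, and let $N$ be an independent Poisson variable with mean $t$. The *heat kernel PageRank* is

$$\rho(v)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}P^k(s,v)=\Pr(X_N=v). \tag{2}$$

For an error tolerance $\epsilon$ and a cluster of volume $\zeta$, the parameters of Ref. 10 are

$$K=\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}},\qquad t=\frac K{\log K},\qquad r=\left\lceil\frac{16}{\epsilon^3}\log\zeta\right\rceil, \tag{3}$$

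with natural logarithms. This $t$ is defined only when $0<\epsilon<1/e$, which we assume except in Theorem 2. Since $x/\log x\ge e$ for $x>1$, we have $e\le t\le K$. If $\zeta\ge3$, then $r\ge17\epsilon^{-3}$.

## Sampled subgraphs and terminated walks

The sampler of Ref. 10 grows a set $S$ from the seed $s\in C$ and its neighbors. While $\mathrm{vol}(S)<\alpha\zeta$, where $\alpha\ge1$ is a constant, it adds those neighbors of $S$ that have the largest fraction of their edges going to $S$. The initial set has at most $\zeta+1$ nodes. The last round, if there is one, starts from fewer than $\alpha\zeta$ nodes and adds fewer than $\alpha\zeta$. Hence $|S|\le2\alpha\zeta$.

Our positive result applies to any $S$ containing $C$, an inclusion that the original analysis also presupposes. The estimator is given in Algorithm 1. For the simple walk with the parameters (3), it is Algorithm 2 of Ref. 10.

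> **Algorithm 1: Endpoint counting with terminated walks**
>
> **Input:** Seed $s$, set $S\ni s$, temperature $t$, number of walks $r$
>
> **Output:** Vector $\hat\rho$, initially zero
>
> Repeat independently $r$ times:
>
> 1. Draw a Poisson length $N$ with mean $t$.
> 2. Walk $N$ steps from $s$ according to $P$, abandoning the walk if it leaves $S$.
> 3. If the walk survives and ends at $v$, add $1/r$ to $\hat\rho(v)$.

## Approximation error in the sampled subgraph

Theorem 1 of Ref. 10 assumes that $s\in C$ and

$$\Phi(C)<\phi,\qquad \frac{\mathrm{vol}(C)}{\mathrm{vol}(V)}<\psi,\qquad \phi\psi<\frac{2\epsilon}{K^2}. \tag{4}$$

It asserts a running time of $O(\epsilon^{-3}K\log\zeta)$ and, with probability at least $1-\epsilon$,

$$(1-\epsilon)\rho(v)-2\epsilon<\hat\rho(v)<\rho(v)\qquad\text{for all }v\in C. \tag{5}$$

The argument given there uses the following model. The nodes are partitioned into communities, one of which is $C$. A fraction $\mu_u\in(0,1)$ of the edges at $u$ leave the community of $u$. Every node thus has a neighbor inside its community and one outside, so $\zeta\ge4$.

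From a node $u$ in a community $C'$, the walk moves with probability $1-\mu_u$ to a uniform neighbor in $C'$. Otherwise it jumps to a node $w\notin C'$, chosen with probability proportional to $\mu_wd_w$. We call this chain the *mixing walk*. For $u\in C'\ne C$ it satisfies

$$P(u,C)=\frac{\mu_u|\partial(C)|}{\sum_{w\notin C'}\mu_wd_w}, \tag{6}$$

which is Eq. (31) of Ref. 10. The calculation there goes on to replace every $\mu_u$ by a common mean. We also allow unequal values, subject to

$$\max_u\mu_u\le\frac{K^2}{et}\,\bar\mu,\qquad\text{where }\ \bar\mu=\frac{\sum_w\mu_wd_w}{\mathrm{vol}(V)}. \tag{7}$$

For $t\le K$, condition (7) is automatic if the $\mu_u$ are equal, and also if $\bar\mu\ge e/K$.

For any walk, define the mass lost at $v$ by

$$\beta(v)=\Pr(X_N=v\text{ and }X_j\notin S\text{ for some }j\le N). \tag{8}$$

Up to a small sampling error, this is the entire error of the algorithm.

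**Lemma 1** *Let $P$ be any transition matrix, $s\in S$, $0<t\le K$ and $r\ge17\epsilon^{-3}$. With probability at least $1-\epsilon$, Algorithm 1 simulates at most $2rK$ steps and*

$$|\hat\rho(v)-\rho(v)+\beta(v)|<\epsilon/4\qquad\text{for all }v\in V. \tag{9}$$

The corrected error bound reads as follows.

**Theorem 1** *Let $0<\epsilon<1/e$, $0<t\le K$ and $r\ge17\epsilon^{-3}$; the parameters (3) qualify when $\zeta\ge3$. Let $s\in C\subset S\subset V$, and let $\rho$ and $\hat\rho$ refer to the same walk $P$. Assume one of the following.*

*(a) $P$ is the mixing walk, $C$ is a community, and (4) and (7) hold.*

*(b) $P$ is the simple walk, and each node outside $C$ has at most a fraction $3\epsilon/(2t)$ of its neighbors in $C$.*

*(c) $P$ is the simple walk, and each node with a neighbor in $C$ has degree at least $1/\epsilon$.*

*(d) $P$ is arbitrary and $S=V$, so that no walk is abandoned.*

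*Then, with probability at least $1-\epsilon$, Algorithm 1 simulates at most $2rK$ steps and*

$$\rho(v)-2\epsilon<\hat\rho(v)-\epsilon/4<\rho(v)\qquad\text{for all }v\in C. \tag{10}$$

Lemma 1 and Theorem 1 are proved in "Appendix A". By (10), the unmodified output satisfies the lower bound in (5), and the shifted output $\hat\rho-\epsilon/4$ satisfies both bounds. The factor $1-\epsilon$ is not needed.

Case (a) is the setting of the original argument, and case (b) is its counterpart on an actual graph. For the simple walk, (4) controls only a weighted average:

$$\sum_{u\notin C}\frac{d_u}{\mathrm{vol}(V)}P(u,C)=\frac{|\partial(C)|}{\mathrm{vol}(V)}<\frac{2\epsilon}{K^2}.$$

Case (b) holds whenever the same bound is true of each $P(u,C)$ with $u\notin C$. Case (c) covers every graph of minimum degree at least $1/\epsilon$, although in such a graph only the entry at the seed can exceed $\epsilon$. Case (d) needs no assumption on the graph, and apart from the shift and the constants it is the known bound for unrestricted walks¹².

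## Conductance of the sweep cut

A sweep over a vector $p$ orders the nodes by decreasing $p(v)/d_v$. Let $\Phi_\zeta(p)$ be the least conductance of an initial segment of volume at most $2\zeta$. Theorem 2 of Ref. 10 concludes that $\Phi_\zeta(\hat\rho)\le\sqrt{8\phi}$ for seeds making up at least half the volume of $C$, under the assumptions (11) below with $c=|C|$ and $p=\hat\rho$. The conclusion holds for every seed, with a smaller constant.

**Theorem 2** *Let $\phi>0$, $\zeta,c\ge1$ and $0<\epsilon<1$, and let $p$ be any vector on $V$. If*

$$t=\phi^{-1}\log\frac{2\sqrt\zeta+8c\epsilon}{1-\epsilon}\qquad\text{and}\qquad\Phi_\zeta(p)^2<\frac4t\log2, \tag{11}$$

*then $\Phi_\zeta(p)<2\sqrt\phi$.*

The proof, in "Appendix B", uses no property of heat kernel PageRank. It shows that the second assumption in (11) already contains the conclusion, so the statement does not by itself establish that a sweep will succeed.

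## Computational complexity

We charge constant time for drawing a length, taking a step and updating a counter, and we take $S$ as given. Only nonzero counters are stored, and the shift is applied when an entry is read. Stopping the algorithm once it exceeds $2rK$ steps in total changes nothing on the event in Theorem 1. The worst-case running time is then $O(rK)$. For the parameters (3), this is the bound stated in Ref. 10,

$$O\!\left(\frac{\log\epsilon^{-1}\,\log\zeta}{\epsilon^3\log\log\epsilon^{-1}}\right).$$

Taking $r=\lceil17\epsilon^{-3}\rceil$ removes the factor $\log\zeta$.

The prose of Ref. 10, unlike its pseudocode, also discards each walk longer than $K$. We use a total budget because that cutoff loses too much mass at the temperature in (3). Indeed, with $k=\lfloor K\rfloor+1$ and $\epsilon\to0$,

$$\Pr(N>K)\ge e^{-t}(t/k)^k=e^{-O(K\log\log K)}=\epsilon^{o(1)}.$$

On a fixed graph, some node would lose far more than the error allowed by (5), even with $S=V$.

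## Counterexamples to the uncorrected bound

For $q,m\ge3$, let $R_{q,m}$ be a ring of $m$ cliques of size $q$, in which each node is also joined to its copies in the two adjacent cliques. The cliques are communities with common mixing parameter $2/(q+1)$. The clique $C$ containing $s$ satisfies

$$\zeta=q(q+1),\qquad\Phi(C)=\frac2{q+1},\qquad\frac{\mathrm{vol}(C)}{\mathrm{vol}(V)}=\frac1m.$$

Thus (4) holds for suitable $\phi,\psi$ once $(q+1)m>K^2/\epsilon$. Moreover $C\subset S$, because $S$ contains $s$ and its neighbors.

**Theorem 3** *Use the parameters (3), and let $S$ be produced by the sampler with a fixed $\alpha\ge1$.*

*(i) Fix $0<\epsilon<1/e$. On $R_{q,q}$, for both the simple walk and the mixing walk, the upper bound in (5) fails at $s$ with probability at least $1/2-o(1)$ as $q\to\infty$.*

*(ii) Fix $\zeta\ge3$ and $\Delta$, and let $\epsilon$ be sufficiently small in terms of $\alpha,\zeta,\Delta$. Consider the simple walk on any connected graph with more than $2\alpha\zeta$ nodes and maximum degree at most $\Delta$, with $s$ in a cluster of volume $\zeta$. The lower bound in (5) fails at $s$ with probability at least $1-\epsilon$.*

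*(iii) Suppose an algorithm sees only $s,\zeta,\epsilon$, the subgraph induced on $S$, and the degrees in $G$ of the nodes of $S$. For sufficiently small $\epsilon$, it cannot achieve (5) for the simple walk with probability at least $1-\epsilon$ on all instances satisfying (4).*

The proof is in "Appendix C". Part (i) shows that the upper bound needs correction even in the idealized model. Part (ii) applies to $R_{9,m}$ for all large $m$, so enlarging the network does not rescue the lower bound. The cause is that a simple walk can retrace the path by which it left $S$, with a probability that does not decay with the size of the graph. Both parts remain true if long walks are discarded, since this only lowers $\hat\rho$ and keeps the walks of length zero. Part (iii) shows that no other use of the same input avoids an extra hypothesis.

## Conclusion and discussion

The error of the subgraph estimator consists of sampling noise and the mass of walks that leave the subgraph and return. The noise is controlled at all nodes at once because the endpoint probabilities sum to at most one. The returning mass is at most the mean length of a walk times the largest probability of entering the cluster in one step. These two facts give the guarantee of Ref. 10, after a shift by $\epsilon/4$, in each setting of Theorem 1. For the simple walk on a general graph, condition (4) alone does not suffice.

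## Appendix

**A Proofs of Lemma 1 and Theorem 1.**

*Proof of Lemma 1.* A walk survives and ends at $v$ with probability $p(v)=\rho(v)-\beta(v)$. Hence $r\hat\rho(v)$ is binomial, and $\hat\rho(v)$ has mean $p(v)$ and variance at most $p(v)/r$. Since $\sum_vp(v)\le1$, Chebyshev's inequality and the union bound give

$$\Pr\bigl(|\hat\rho(v)-p(v)|\ge\epsilon/4\text{ for some }v\bigr)\le\sum_v\frac{16\,p(v)}{r\epsilon^2}\le\frac{16\epsilon}{17}. \tag{12}$$

The sum of the $r$ drawn lengths has mean and variance $rt\le rK$. By Chebyshev's inequality, it exceeds $2rK$ with probability at most $1/(rK)\le\epsilon/17$. □

*Proof of Theorem 1.* By Lemma 1 and $\beta\ge0$, it suffices to show that $\beta(v)\le3\epsilon/2$ for $v\in C$.

Put $\nu=\max_{u\notin C}P(u,C)$, with $\nu=0$ if $C=V$. Since $C\subset S$, a walk counted by $\beta(v)$ makes a step from $V\setminus C$ into $C$. As $N$ is independent of the chain,

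$$\beta(v)\le\sum_{j\ge1}\Pr(N\ge j)\Pr(X_{j-1}\notin C,\ X_j\in C)\le\nu\,\mathbb E[N]=t\nu. \tag{13}$$

This settles case (b).

In case (a), there are $\bar\mu\,\mathrm{vol}(V)/2$ edges between communities, and each has an end outside $C'$. The denominator in (6) is therefore at least this number. Also $|\partial(C)|\le\Phi(C)\,\mathrm{vol}(C)<\phi\psi\,\mathrm{vol}(V)$. By (7) and (4),

$$t\nu\le2t\,\frac{\max_u\mu_u}{\bar\mu}\,\phi\psi<2t\cdot\frac{K^2}{et}\cdot\frac{2\epsilon}{K^2}=\frac{4\epsilon}e<\frac{3\epsilon}2. \tag{14}$$

In case (c), conditioning on the position before the last step gives $\beta(v)\le\Pr(N\ge1,X_N=v)\le\max_uP(u,v)\le\epsilon$. In case (d), $\beta=0$. □

**B Proof of Theorem 2.**

*Proof.* The first condition in (11) gives $t>\phi^{-1}\log2$, so the second gives $\Phi_\zeta(p)^2<4\phi$. □

**C Proof of Theorem 3.**

*Proof.* (i) For either walk on $R_{q,q}$, every transition probability is at most $1/(q+1)$. Hence $\rho(s)\le e^{-t}+1/(q+1)$. On the other hand, $r\hat\rho(s)$ is at least the number $Y$ of walks of length zero, which is binomial with parameters $r$ and $e^{-t}$. As $q\to\infty$, the temperature is fixed and $r=\Theta(\log q)$, so $r\to\infty$ and $r/(q+1)\to0$. By the central limit theorem,

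$$\Pr(\hat\rho(s)\ge\rho(s))\ge\Pr\Bigl(Y\ge re^{-t}+\frac r{q+1}\Bigr)\longrightarrow\frac12.$$

(ii) Since $|S|\le2\alpha\zeta<|V|$ and $G$ is connected, some path of length $h\le2\alpha\zeta$ leads from $s$ to a node outside $S$. A walk that follows this path and then reverses it is counted by $\beta(s)$. Using $t\ge1$, we obtain

$$\beta(s)\ge e^{-t}\frac{t^{2h}}{(2h)!}\Delta^{-2h}\ge\gamma e^{-t},$$

where $\gamma>0$ depends only on $\alpha,\zeta,\Delta$. Since $t=o(\log\epsilon^{-1})$, the right side exceeds $4\epsilon$ for small $\epsilon$. By Lemma 1, with probability at least $1-\epsilon$,

$$\hat\rho(s)<\rho(s)-3\epsilon\le(1-\epsilon)\rho(s)-2\epsilon.$$

(iii) Take $q=9$, so that $\zeta=90$ and all degrees equal 10. Fix $m$ so large that the balls of radius $\lceil2\alpha\zeta\rceil+1$ around the seeds of $R_{9,m}$ and $R_{9,2m}$ are isomorphic. The sampler looks only inside these balls. With matching node labels, the algorithm therefore receives the same input in both graphs.

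As $\epsilon\to0$ we have $t\to\infty$, and on a connected regular graph $\rho$ tends to the uniform distribution. The two values of $\rho(s)$ thus tend to $1/(9m)$ and $1/(18m)$. For small $\epsilon$, the two intervals that (5) prescribes for $\hat\rho(s)$ are disjoint.

Now add a separate component $R_{9,M}$ to each graph, with $M$ so large that (4) holds. This changes neither the input nor $\rho(s)$. The output has the same distribution in both instances, and it cannot lie in each of two disjoint intervals with probability at least $1-\epsilon>1/2$. □
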